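# How Many Individuals Can One Outlier Reassign? Tight Sensitivity Bounds for Individually Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers are removed before individually fair clustering so that a few bad records do not change how everyone else is treated. An approximation guarantee does not ensure this. We determine how far it can be ensured. The *sensitivity* of an algorithm is the expected number of individuals whose assigned center changes when one worst-case record is inserted or deleted. Consider constant-factor individually fair $k$-means or $k$-median on $n$ points with $m$ outliers, allowing $1+\epsilon$ slack in the outlier budget and the neighborhood size. We show that, up to polylogarithmic factors, the optimal sensitivity is
$$\frac{n}{m+\min\{k,\ n/k\}}.$$
Our algorithm runs in polynomial time in any metric and opens at most $k$ centers. The lower bound is unconditional. Thus, if nothing may be discarded, one record can reassign $\Omega(\sqrt n)$ individuals. If one percent of the data may be discarded, $t$ corrupted records reassign only $\tilde O(t)$ individuals, for every $k$, and the running time is $\tilde O(nk)$.

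## 1 Introduction

When clustering is used to make decisions about people, each person's center determines the service they receive. Individual fairness (Jung et al., 2020) asks that this center be about as close as the person's $n/k$ nearest neighbors. Maity et al. (2025) motivate its combination with outlier removal by an example from lending: a handful of erroneous records can alter the loans offered to a whole segment of honest customers.

That concern compares two executions, one with the bad records and one without. Bounds on cost and fairness describe a single execution, and they allow every customer's offer to differ between the two. We therefore ask: *how many individuals must a single record be able to reassign?*

Stable centers do not answer this question, because one center may attract almost all the data. For instance, clustering a sample of rate $\tilde O(k/m)$ changes the centers only with that probability, but this bounds the reassignments only by $\tilde O(nk/m)$. The fair radii are also unstable, since one insertion can change all of them.

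**Clustering with outliers.** The model is due to Charikar et al. (2001). Constant-factor approximations were given by Chen (2008) and Krishnaswamy et al. (2018). The local search of Gupta et al. (2017) discards additional points.

**Individually fair clustering.** Constant factors in both cost and fairness were obtained by Mahabadi and Vakilian (2020), Negahbani and Chakrabarty (2021), Vakilian and Yalçıner (2022), and Bateni et al. (2024). With outliers, Han et al. (2023) treat $k$-center. Maity et al. (2025) propose a local search for $k$-means and state a bound of $m+\frac{mk}{\epsilon}\log(n\Delta)$ on the number of discarded points, where $\Delta$ is the aspect ratio. These works do not bound sensitivity.

**Stable clustering.** Sensitivity of algorithms was studied by Varma and Yoshida (2021) and Yoshida and Zhou (2021). For clustering, Yoshida and Ito (2022) and Li et al. (2025) consider the deletion of a *random* point. The latter bound the reassignments by $O(k\log n/\epsilon)$, with a non-constant approximation factor. Dynamic algorithms limit changes to the centers (Bhattacharya et al., 2025; Fan, 2026), and label-consistent algorithms limit changes to the assignment (Chakraborty et al., 2025; Gadekar et al., 2026). Both kinds have access to the previous solution, whereas our algorithm never sees the clean data. We know of no earlier worst-case bound on reassignments for individually fair clustering.

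Our contributions are as follows.

1. Fairness alone can be achieved with $k$ centers, no outliers and sensitivity $\tilde O(1)$ (Theorem 5).
2. Fairness and constant-factor cost can be achieved together with $k$ centers, $(1+\epsilon)m$ outliers and sensitivity $\tilde O(n/(m+\min\{k,n/k\}))$ (Theorem 11). The cost and outlier bounds hold with high probability if $m\ge\min\{k,n/k\}$, and in expectation otherwise.
3. This sensitivity is optimal up to logarithmic factors, even if every guarantee other than the number of centers is relaxed by a constant factor (Theorem 12).
4. Nearest-center assignment cannot give the first result, and the slack in the neighborhood size cannot be removed from the second (Proposition 13).

## 2 Preliminaries

Let $(U,d)$ be a finite metric space of possible records, with nonzero distances in $[1,\Delta]$. Ties are broken by a fixed order on $U$. The algorithm knows $\Delta$ and receives $X\subseteq U$ with $|X|=n$, where $2\le k\le n$ and $0\le m\le n$. Write $B_P(v,r)=\{u\in P:d(u,v)\le r\}$.

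We fix constants $\gamma\ge2$ and $\epsilon\in(0,1/20]$, and an integer $p\ge1$ ($p=1$ for $k$-median, $p=2$ for $k$-means). The notation $O(\cdot)$ may depend on these. The notation $\tilde O(\cdot)$ also hides powers of $\log(n\Delta)$.

**Definition 1 (Fair radius).** Let $\delta_t(v)$ be the least $r$ with $|B_X(v,r)|\ge t$. The fair radius is $\delta=\delta_{n/k}$. Note that $\delta_t(u)\le\delta_t(v)+d(u,v)$.

**Definition 2 ($(\gamma,k,m)$-fair clustering).** Following Maity et al. (2025), OPT is the minimum of $\sum_{v\in X\setminus Z}d(v,S)^p$ over $S,Z\subseteq X$ with $|S|\le k$, $|Z|\le m$, and $d(v,S)\le\gamma\delta(v)$ for all $v\in X\setminus Z$.

A feasible solution exists because $\gamma\ge2$ (Jung et al., 2020). A smaller $\gamma$ only increases OPT, so our upper bound also covers that case.

An algorithm outputs a labeling $\sigma:X\to X\cup\{\bot\}$. Points labeled $\bot$ are *outliers* and the others are *inliers*. The labels of the inliers are the *centers*. The cost is the sum of $d(v,\sigma(v))^p$ over the inliers.

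**Definition 3 (Sensitivity).** The sensitivity at size $n$ is the maximum, over $|X|=n$ and $X'=X\cup\{x\}$, of
$$\mathbb E\,|\{v\in X:\sigma(v)\ne\sigma'(v)\}|,$$
where $\sigma,\sigma'$ are the outputs on $X,X'$ under the same random seed.

The record $x$ is arbitrary but does not depend on the seed. For general $X,X'$, we can pass from one to the other through $X\cup X'$. If the sensitivity along the way is at most $s$, then at most $s|X\triangle X'|$ labels in $X\cap X'$ change in expectation.

**Parameters.** Draw $\zeta\in[0,1)$ uniformly, and let $\nu$ be the least number $(1+\epsilon)^{i+\zeta}\ge n$ with $i\in\mathbb Z$. An insertion changes $\nu$ with probability $O(1/n)$, which adds $O(1)$ to the sensitivity. We may therefore assume that both runs use the same $\nu$. If $m=0$, we run the algorithm with $m=\nu^{-4}$, which leaves OPT unchanged. Let $C$ be a sufficiently large constant, and put
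$$T=\nu/k,\qquad \Lambda=\log(2\nu\Delta),\qquad r_j=8^{j-3},\qquad \delta^+=\delta_{(1+3\epsilon)T}.$$
On $X$ we have $1\le\delta^+\le\delta_{(1+5\epsilon)n/k}\le\Delta$. The *levels* are $j=0,\dots,L$, where $L=O(\Lambda)$ is the least even integer with $r_{L-1}\ge C\nu^5\Delta$.

Each subroutine call has its own independent random variables attached to the points of $U$, and the two runs share them. Primes refer to the run on $X'$. "With high probability" (whp) means with failure probability at most $e^{-c\Lambda}$, where $c$ can be made arbitrarily large by increasing $C$. A run is *good* if all the whp events below occur. Bad runs add $O(1)$ to the sensitivity, so we count changes only when both runs are good. If a step is impossible in a bad run, every point is labeled $\bot$.

## 3 Proposed Algorithm

The algorithm has three stages. It first finds anchors that enforce fairness. It then chooses a low-cost set of centers. Finally, it assigns the points so that heavily used centers rarely change.

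### 3.1 Stable radii and routing

We use the procedure $\mathrm{Pivot}(P,r)$ of Ailon et al. (2008). It scans $P$ in order of independent random priorities. A point that is unclaimed when scanned becomes a *pivot*, and it claims all unclaimed points within distance $r$, including itself. These points form its cluster. Distinct pivots are more than $r$ apart.

**Lemma 1.**

(a) For fixed $Q\subseteq P$, the expected number of points whose pivot lies in $Q$ is $|Q|$.

(b) Inserting one point changes, in expectation, at most one element of the set of pivots, and the pivots of $O(\log^2(|P|+2))$ points.

The first bound in (b) is due to Censor-Hillel et al. (2016). Behnezhad et al. (2019) prove a bound like the second for edge updates. Appendix A gives a proof of the lemma.

Counting neighbors is an unstable test of density, since one point may lie in many balls. We use the following test instead. The procedure $\mathrm{Split}(P,r,t)$ has $\lceil C\Lambda\rceil$ rounds. Each round throws the points of $P$ independently into $\lceil2t\rceil$ buckets and runs $\mathrm{Pivot}(\cdot,2r)$ in each bucket. A point is *sparse* if it is ever a pivot, and *dense* otherwise.

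**Lemma 2.** Let $t\ge1$. Every ball of radius $r$ contains $\tilde O(t)$ sparse points. Whp, every dense $v$ has $|B_P(v,2r)|\ge t$. An insertion changes the status of $\tilde O(1)$ points in expectation.

*Proof.* A ball of radius $r$ contains at most one pivot per bucket and round. If $|B_P(v,2r)|<t$, then in each round, with probability at least $1/2$, no other point of this ball shares the bucket of $v$, so $v$ is a pivot. The last claim follows from Lemma 1(b). ∎

The procedure $\mathrm{Radii}(P,t)$ runs $\mathrm{Split}(P,r_j,t)$ at every level. It sets $\rho(v)=r_{j-1}$, where $j$ is the first level at which $v$ is dense, and $\rho(v)=\infty$ if there is none. No point is dense at level $0$.

The procedure $\mathrm{Route}(P,Q,t)$ computes these radii and gives each $v\in P$ a *destination*:

- If $d(v,Q)\le\rho(v)$, then $v$ goes *directly* to its nearest point of $Q$.
- Otherwise $v$ goes to its pivot in $\mathrm{Pivot}(\{u\in P:\rho(u)=\rho(v)\},32\rho(v))$. There is one such call for each finite radius, and its pivots are called *hubs*.

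A hub and a point of $Q$ count as different destinations even if they coincide.

**Lemma 3.**

(a) For each $x\in U$, only $\tilde O(t)$ points $v$ satisfy $d(v,x)\le\rho(v)$. Whp, $|B_P(v,16\rho(v))|\ge t$ whenever $\rho(v)$ is finite. Replacing $P$ by $P'$ changes $\tilde O(|P\triangle P'|)$ radii in expectation.

(b) The destination of $v$ is within distance $32\,d(v,Q)$. Each point of $Q$ directly receives $\tilde O(t)$ points. Whp, there are at most $L|P|/t$ hubs.

(c) Replacing $(P,Q)$ by $(P',Q')$ changes $\tilde O(|P\triangle P'|+\min\{t,\nu\}|Q\triangle Q'|)$ destinations in expectation.

*Proof.* A point with $\rho(v)=r_j$ is sparse at level $j$ and dense at level $j+1$. A point with $\rho(v)=\infty$ is sparse at level $L$, and $r_L\ge\Delta$. Summing Lemma 2 over the levels gives (a).

A point sent to a hub travels at most $32\rho(v)<32\,d(v,Q)$. The hubs of radius $r_j$ have disjoint balls of radius $16r_j$, each with at least $t$ points. Together with (a), this gives (b).

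For (c), part (a) and Lemma 1(b) show that $\tilde O(|P\triangle P'|)$ points change radius or pivot in expectation. Any other point $v$ changes destination only if $Q\triangle Q'$ has a point within $\rho(v)$ of it. Apply (a) again. ∎

### 3.2 Initializing the anchors

Like Mahabadi and Vakilian (2020) and Bateni et al. (2024), we enforce fairness through disjoint zones that must each contain a center. Our zones must also be stable.

> **Algorithm 1: Anchors**
> 1. Put each point of $X$ into $Y_0$ independently with probability $q_0=\min\{1,C\Lambda/T\}$. Let $\tau=(1+2\epsilon)q_0T$.
> 2. For odd $j$, let $s_j=\epsilon r_j/(150\gamma)$. Let $H_j$ consist of the $y\in Y_0$ that are dense in $\mathrm{Split}(Y_0,s_j,\tau)$ or have $|B_{Y_0}(y,s_j)|\ge\tau$.
> 3. Let $I_j$ be the set of pivots of $\mathrm{Pivot}(H_j,r_j)$.
> 4. A point $a\in I_j$ is an *anchor of level $j$* if $d(a,I_i)>r_j/2$ for all odd $i<j$.

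Let $A$ be the set of anchors, each recorded with its level. For an anchor $a$ of level $j$, put $r(a)=r_j$. Its *zone* is $B_U(a,r_j/3)$ and its *core* is $B_X(a,2s_j)$.

**Lemma 4.**

(a) The zones are disjoint.

(b) Whp, every core has at least $(1+\epsilon)T$ points, and hence $|A|\le(1-\epsilon/2)k$.

(c) There is a constant $C_0\ge1$, depending only on $\gamma$ and $\epsilon$, such that whp the following holds for all $v\in X$. We have $d(v,A)\le C_0\delta^+(v)$. Moreover, $r(a)\le C_0\delta^+(v)$ if $a$ is the anchor nearest to $v$, or if $v$ lies in the zone of $a$.

(d) $\mathbb E|A\triangle A'|=\tilde O(q_0)$.

*Proof.* (a) Anchors of the same level $j$ are more than $r_j$ apart. Anchors of levels $i<j$ are more than $r_j/2>(r_i+r_j)/3$ apart.

(b) Apply Chernoff bounds to the at most $n^2$ balls centered in $X$. Whp, those with at least $(1+3\epsilon)T$ points contain at least $\tau$ samples, and those with fewer than $(1+\epsilon)T$ points contain fewer than $\tau$ samples. By Lemma 2, every $y\in H_j$ has at least $\tau$ samples within distance $2s_j$. So the cores are large, and they are disjoint by (a).

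(c) Let $j$ be the least odd level with $s_j\ge2\delta^+(v)$, so $r_j=O(\delta^+(v))$. The ball $B_X(v,\delta^+(v))$ contains at least $\tau$ samples, and all of them lie in $H_j$. Hence some $u\in I_j$ has $d(v,u)\le2r_j$.

A point of $I_i$ that is not an anchor of level $i$ is within $r_i/2$ of a lower set $I_{i'}$. Descending from $u$ in this way gives $d(v,A)\le3r_j$.

If $v$ lay in the zone of an anchor $a$ of level above $j$, then $d(a,u)\le r(a)/3+2r(a)/64<r(a)/2$, which is impossible. This proves the claim for zones. For the nearest anchor $a$, apply that claim to the point $a$ and use $\delta^+(a)\le\delta^+(v)+d(v,a)$.

(d) Nothing changes unless $x$ is sampled. If it is, a point other than $x$ enters or leaves $H_j$ only if its status in Split changes, or if it is sparse and within $s_j$ of $x$. Since $\tau=\tilde O(1)$, Lemma 2 bounds the expected number of such points by $\tilde O(1)$. By Lemma 1(b), the sets $I_j$ then change by $\tilde O(1)$ elements in expectation. A point is within $r_j/2$ of at most one point of $I_j$, so each such change affects $O(L)$ anchors. ∎

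**Theorem 5.** There is an algorithm with sensitivity $\tilde O(1)$ that whp opens at most $k$ centers, discards nothing, and assigns every $v$ to a center within distance $O(\delta_{(1+\epsilon)n/k}(v))$.

*Proof.* Label each point by its destination in $\mathrm{Route}(X,A,2LT/\epsilon)$. There are at most $\epsilon k/2$ hubs. Lemmas 3 and 4 give at most $k$ centers, distances $O(\delta^+(v))$, and sensitivity $\tilde O(1+Tq_0)=\tilde O(1)$. Finally, replace $\epsilon$ by $\epsilon/5$. ∎

### 3.3 Choosing the centers

We reserve $\kappa=\lfloor\epsilon m/(4T)\rfloor\le\epsilon k/4$ centers for hubs, and put $k_0=k-\kappa$.

A *site* $(j,u)$ consists of a level and a point of $X$, and has a positive weight. Its *ball* is $B_U(u,r_j/3)$. A set *hits* the site if it meets this ball, and *misses* it otherwise. A family of sites is *separated* if any two of its sites of the same level $j$ are more than $r_j$ apart. Define a partial order by
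$$(i,u)\prec(j,v)\iff i<j\ \text{ and }\ d(u,v)\le(r_j-r_i)/6 .$$
Let $\mathrm{unc}(\mathcal F)$ be the least weight left uncovered by $k_0$ chains of the family $\mathcal F$, with empty chains allowed. This is a minimum-cost flow problem. Packing paths across scales was used for priority $k$-center with outliers by Bajpai et al. (2021), and following heavy balls across scales goes back to Mettu and Plaxton (2003).

> **Algorithm 2: Tournament$(\mathcal F)$**
> 1. Give every point key $0$, and process the sites by increasing level.
> 2. The *winner* of $(j,u)$ is the point of largest key in its ball, or $u$ if all those keys are $0$. Add the site's weight to the winner's key.
> 3. Return the $k_0$ points of largest positive key, or all points of positive key if there are fewer.

**Lemma 6.** Let $S=\mathrm{Tournament}(\mathcal F)$, and suppose all families below are separated.

(a) The sites missed by $S$ have total weight at most $\mathrm{unc}(\mathcal F)$.

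(b) Adding, deleting or reweighting one site changes $O(L)$ elements of $S$.

(c) Suppose sites are added at levels above all those of $\mathcal F$, and $S$ misses $b$ of them. Then $O(Lb)$ elements of $S$ change.

The proof is in Appendix B.

We now encode the clustering cost by sites. Below, $r_{-2}$ is read as $0$. The level $J$ is the scale beyond which points are discarded. Random thresholds keep the choices stable, as in replicable learning (Impagliazzo et al., 2022). Put
$$\mu=\max\{m,\ \min\{k,T\}\}.$$

> **Algorithm 3: Centers**
> 1. Put each point of $X$ into $Y$ independently with probability $q=\min\{1,Ck\Lambda/m\}$.
> 2. For each repetition $\ell=1,\dots,\lceil C\Lambda\nu/m\rceil$ and each even $j$, run $\mathrm{Pivot}(Y,r_j)$. A pivot $u$ with cluster size $w$ gives a site $(j,u)$ of weight $(r_j^p-r_{j-2}^p)w/q$. In every repetition, each anchor gives a site at its own level, of weight $\nu r_L^p/q+1$.
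> 3. For even $J$, let $\mathcal F(J,\ell)$ consist of the sites of repetition $\ell$ with level at most $J$. Let $V(J,\ell)=\mathrm{unc}(\mathcal F(J,\ell))/r_J^p$.
> 4. Draw $\theta_1$ uniformly from $[(1+8\epsilon)m,(1+9\epsilon)m]$. Let $J$ be the least even level at which the average of $V(J,\cdot)$ is at most $\theta_1$.
> 5. Draw $\theta_2$ uniformly from $[(1+11\epsilon)\mu,(1+12\epsilon)\mu]$. Draw $\lceil C\Lambda\rceil$ repetitions independently and uniformly. Accept the first one, $\ell$, with $V(J,\ell)\le\theta_2$.
> 6. Return $J$ and $S=\mathrm{Tournament}(\mathcal F(J,\ell))$.

These families are separated, because pivot sites have even levels and anchors have odd levels. We call Algorithm 1 and steps 1–3 the *preprocessing*.

Let $N(Q,r)=|\{v\in X:d(v,Q)>r\}|$. Let $\hat N(Q,r)$ be the same count in $Y$, divided by $q$. By Chernoff bounds and a union bound over at most $(n+1)^{k+1}$ sets, whp
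$$|\hat N(Q,r)-N(Q,r)|\le\epsilon\,(N(Q,r)+m)\quad\text{for all }r\text{ and all }Q\subseteq X\text{ with }|Q|\le k.\tag{1}$$
Taking $Q=\emptyset$ gives $0<|Y|/q\le2\nu$.

For even $j\le J$, let $\alpha_j=(r_j^p-r_{j-2}^p)/r_J^p$. These numbers sum to $1$. Define
$$\Psi=\sum_j\alpha_jN(S,2r_j),\qquad e(v)=\min\{d(v,S),r_J\}.$$
If $v\notin S$ and $j\le J$ is the largest even level with $2r_j<d(v,S)$, then $v$ contributes $(r_j/r_J)^p$ to $\Psi$, and $e(v)\le128r_j$. Therefore
$$N(S,2r_J)\le\Psi,\qquad\sum_{v\in X}e(v)^p=O(r_J^p\,\Psi).\tag{2}$$

### 3.4 Assigning the points

Put $t_1=(1+3\epsilon)T$, $t_2=8L\nu T/(\epsilon m)$ and $t_3=CLT$. If the zone of an anchor $a$ meets $S$, let $c(a)$ be the point of $S$ nearest to $a$. The map $c$ is injective, since the zones are disjoint.

> **Algorithm 4: Assign**
> 1. Compute $\rho=\mathrm{Radii}(X,t_1)$. Call $v$ *remote* if $\min\{d(v,S),\rho(v)\}>r_J/(32C_0)$. Any other point is *near* if $d(v,S)\le\rho(v)$, and *crowded* otherwise.
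> 2. The destination of a near point is its nearest point of $S$.
> 3. Run $\mathrm{Route}(\text{crowded points},A,t_2)$. The *load* of an anchor is the number of points it receives directly.
> 4. Run $\mathrm{Route}(\text{remote points},S,t_3)$. Label a remote point $\bot$ if its destination is more than $64r_J$ away.
> 5. Label every other point by its destination, except that a point sent directly to an anchor $a$ in step 3 gets label $c(a)$.
> 6. Let $M=\tilde O(T)$, with $M\ge T$, be the fixed bound from Lemma 3 on the number of near and remote points sent directly to one point of $S$. Draw $\xi$ uniformly from $[M,2M]$. *Promote* each anchor $a$ of load greater than $\xi$: the center $c(a)$ moves to $a$, together with the points directly attached to it.

Step 5 is well defined. A crowded point $v$ has $\delta^+(v)\le16\rho(v)\le r_J/(2C_0)$, so its nearest anchor has level below $J$. Lemma 8 shows that $S$ hits all such anchors.

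The purpose of promotion is that anchors change less often than points of $S$. After promotion, a point of $S$ that has not moved serves only $\tilde O(n/k)$ individuals.

**Bounding the number of outliers.** By Lemma 3(b), every outlier has $d(v,S)>2r_J$. By (2), there are at most $\Psi$ outliers. Also by (2), there are $O(\Psi)$ remote points.

**Runtime analysis.** Split takes expected time $\tilde O(|P|+|P|^2/t)$, and Pivot takes time $O(|P|)$ per pivot after sorting. Hence Algorithms 1 and 4 take expected time $\tilde O(nk)$. In Algorithm 3, a site has at most one successor per level. Each family can therefore be built, and solved with $k_0$ flow augmentations, in time $\tilde O((|Y|+k)^2)$. The expected total is $\tilde O(nk+k^2(n/m)^3)$. This is polynomial, and it is $\tilde O(nk)$ when $m=\Omega(n)$.

## 4 Approximation and Sensitivity Guarantees

An optimal solution may ignore some anchors by discarding their cores, and it may use all $k$ centers. The next lemma, proved in Appendix C, repairs both problems.

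**Lemma 7.** Assume the conclusion of Lemma 4(b). For every even $J$ there are $S^\circ,Z^\circ\subseteq X$ with $|S^\circ|\le k_0$ and $|Z^\circ|\le(1+\epsilon/2)m$, such that $d(a,S^\circ)\le r(a)/12$ for every anchor $a$ of level below $J$, and
$$\sum_{v\notin Z^\circ}d(v,S^\circ)^p\le\mathrm{OPT}+m(\epsilon r_J/75)^p.$$

**Lemma 8.** Whp, the preprocessing is such that the following holds for every $\theta_1$.

(a) The level $J$ exists, and either $J=0$ or $r_J^p=O(\mathrm{OPT}/m)$.

(b) Each draw in step 5 fails the test with probability at most $(1-\epsilon)m/\mu$. In particular, some draw is accepted whp.

(c) The set $S$ hits every anchor of level below $J$, and $\Psi\le(1+15\epsilon)\mu$.

(d) Over the randomness of step 5, $\mathbb E\Psi\le(1+12\epsilon)m$. Here $\Psi=0$ if no draw is accepted.

*Proof.* (a) Let $J^*$ be the least even level with $r_{J^*}^p\ge12^p\,\mathrm{OPT}/(\epsilon m)$. It exists by the choice of $L$. Take $S^\circ$ and the $\alpha_j$ for this level.

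For any point $s$, the sites $(j,u)$ with $d(u,s)\le r_j/12$ form a chain, because $(r_i+r_j)/12\le(r_j-r_i)/6$ for $i<j$. The chains of the points of $S^\circ$ cover all anchors in $\mathcal F(J^*,\ell)$. Condition on $A$ and $Y$. Lemma 1(a) gives
$$\mathbb E\,V(J^*,\ell)\le\sum_j\alpha_j\hat N(S^\circ,r_j/12).$$
Telescoping for each point, we also have
$$\sum_j\alpha_jN(S^\circ,r_j/12)\le|Z^\circ|+\sum_{v\notin Z^\circ}\Big(\frac{12\,d(v,S^\circ)}{r_{J^*}}\Big)^p\le(1+2\epsilon)m .$$
By (1), $\mathbb E\,V(J^*,\ell)\le(1+5\epsilon)m$. The variables $V(J^*,\ell)$ are independent and lie in $[0,2\nu]$. By a Chernoff bound, their average is whp at most $(1+8\epsilon)m$. Hence $J\le J^*$.

(b) By Markov's inequality, the probability is at most $\theta_1/\theta_2\le(1-\epsilon)m/\mu$.

(c) There are at most $k_0$ anchors, and each outweighs all pivot sites together. By Lemma 6(a), $S$ hits all anchors in the family.

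If $v\in Y$ has $d(v,S)>2r_j$, then $S$ misses the site of its level-$j$ pivot. Lemma 6(a) thus gives $\sum_j\alpha_j\hat N(S,2r_j)\le V(J,\ell)$. By (1),
$$\Psi\le\frac{V(J,\ell)+\epsilon m}{1-\epsilon}.$$
Now use $V(J,\ell)\le\theta_2$.

(d) The accepted repetition is uniform among those with $V(J,\ell)\le\theta_2$. Their average is at most the overall average, which is at most $\theta_1$. Apply the last display. ∎

**Lemma 9.** Restricted to the event that both runs are good,
$$\Pr[\ell\ne\ell']=\tilde O(1/\mu),\qquad\mathbb E\big[\mathbf 1_{J\ne J'}(\Psi+\Psi')\big]=\tilde O(1),\qquad\mathbb E\big[\mathbf 1_{\ell=\ell'}|S\triangle S'|\big]=\tilde O(q).$$

*Proof.* First fix any level $J$ and repetition $\ell$. We claim that, when both preprocessings are good,
$$\mathbb E\,|V(J,\ell)-V'(J,\ell)|=\tilde O(1).\tag{3}$$

The pivot sites change only if $x\in Y'$, which has probability $q$. In that case $\tilde O(1)$ points change pivot in expectation. Each such change alters two weights by at most $r_J^p/q$, where an absent site has weight $0$. This contributes $\tilde O(1)$ to (3).

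Next pass from $A$ to $A'$ through $A\cap A'$. Adding an anchor cannot decrease $V$. Conversely, take $k_0$ disjoint optimal chains before the addition. At least $\epsilon k/4$ of them contain no anchor. Replacing the lightest of those by the new anchor increases $V$ by at most $2\nu/(\epsilon k/4)=O(T)$. By Lemma 4(d), the anchors contribute $\tilde O(Tq_0)=\tilde O(1)$. This proves (3).

The same count shows that the two families differ in $\tilde O(q+q_0)=\tilde O(q)$ sites in expectation. Performing deletions before additions keeps them separated, so Lemma 6(b) gives
$$\mathbb E\,\big|\mathrm{Tournament}(\mathcal F(J,\ell))\triangle\mathrm{Tournament}(\mathcal F'(J,\ell))\big|=\tilde O(q).\tag{4}$$

Now let $J,\ell$ be the algorithm's choices. We have $J\ne J'$ only if $\theta_1$ separates the two averages at some level. By (3), $\Pr[J\ne J']=\tilde O(1/m)$. This event is determined before step 5, so Lemma 8(d) gives the second claim.

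If $J=J'$, then $\ell\ne\ell'$ requires $\theta_2$ to separate $V$ from $V'$ at one of $\tilde O(1)$ pairs of a level and a draw. By (3), this has probability $\tilde O(1/\mu)$. If $J\ne J'$, then $\ell\neq\ell'$ requires the first draw to fail in one of the runs. By Lemma 8(b), this case has probability $\tilde O(1/m)\cdot2m/\mu$. The first claim follows.

For the third claim, sum (4) over all levels and draws. This handles the case $J=J'$. If $q<1$, the case $J\ne J'$ contributes at most $2k\cdot\tilde O(1/m)=\tilde O(q)$.

Finally, let $q=1$ and suppose $J<J'$; the other case is symmetric. The family $\mathcal F(J',\ell)$ arises from $\mathcal F(J,\ell)$ by adding sites at higher levels. An added site $(j,u)$ missed by $S$ has $d(u,S)>r_j/3>2r_J$. By (2), there are at most $L\Psi$ such sites. By Lemma 6(c), the output changes by $O(L^2\Psi)$ elements. The second claim bounds the expectation of this term, and (4) accounts for passing to $\mathcal F'(J',\ell)$. ∎

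**Lemma 10.** Fix the outputs of Algorithms 1 and 3 in both runs, and let
$$b=1+T|S\triangle S'|+\min\{t_2,\nu\}|A\triangle A'|+\mathbf 1_{J\ne J'}(\Psi+\Psi').$$
Then Algorithm 4 changes $\tilde O(b)$ labels in expectation.

*Proof.* *Classes and destinations.* By Lemma 3(a), all but an expected $\tilde O(1+T|S\triangle S'|)$ points $v$ keep their radius and have no point of $S\triangle S'$ within that radius. Such a point changes class only if $J\ne J'$ and it is remote in one run. If it is near in both runs, it keeps its destination.

There are $O(\Psi+\Psi')$ remote points. So $\tilde O(b)$ points change class, and by Lemma 3(c), $\tilde O(b)$ points change destination, in expectation. A remote point with unchanged destination changes outlier status only if $J\ne J'$.

*Labels.* It remains to count inliers that keep their class and destination but change label. Call an anchor *disturbed* if it lies in $A\triangle A'$, or its zone meets $S\triangle S'$, or it is promoted in exactly one run.

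The last event has probability at most the anchor's change in load divided by $M$. The zones are disjoint, so the expected number of disturbed anchors is at most
$$|A\triangle A'|+|S\triangle S'|+\tilde O(b)/M.$$
There are three kinds of destination.

- A point sent to a hub keeps its label.
- A point sent to $s\in S\cap S'$ changes label only if $s\in\{c(a),c'(a)\}$ for a disturbed anchor $a$. This accounts for at most $2M$ points per disturbed anchor.
- An anchor in $A\triangle A'$ receives $\tilde O(\min\{t_2,\nu\})$ points. A point sent to any other anchor $a$ changes label only if $a$ is disturbed and is unpromoted in some run. In that run $a$ has load at most $2M$.

Since $M=\tilde O(T)$ and $T\le\min\{t_2,\nu\}$, the total is $\tilde O(b)$. ∎

**Theorem 11.** For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm with sensitivity
$$\tilde O\Big(\frac n{m+\min\{k,n/k\}}\Big)$$
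that satisfies the following, conditioned on an event of probability at least $1-n^{-2}$.

1. It opens at most $k$ centers, and every inlier $v$ has $d(v,\sigma(v))=O(\delta_{(1+\epsilon)n/k}(v))$.
2. The expected number of outliers is at most $(1+\epsilon)m$, and the expected cost is $O(\mathrm{OPT})$.

If $m\ge\min\{k,n/k\}$, the bounds in item 2 hold for every outcome in that event. If $m=\Omega(n)$, the expected running time is $\tilde O(nk)$.

*Proof.* Run Algorithms 1, 3 and 4, and consider a good run.

*Centers.* The crowded points use at most $Ln/t_2\le\epsilon m/(8T)$ hubs. There are $O(\mu)=O(\max\{m,T\})$ remote points. For large $C$ they use at most $\epsilon\max\{m,T\}/(8T)$ hubs, which means none if $m\le T$. So there are at most $\kappa$ hubs in total. Promotion only moves centers, and $|S|\le k-\kappa$.

*Fairness.* Let $a$ be the anchor nearest to $v$. If its level is below $J$, then $d(v,S)\le d(v,a)+r(a)/3$. Otherwise $r_J<r(a)$. In both cases, Lemma 4(c) gives $e(v)=O(\delta^+(v))$.

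Before promotion, a near point or remote inlier is within $O(e(v))$ of its center. If that center $s=c(a)$ moves, it moves by at most $r(a)\le C_0\delta^+(s)=O(\delta^+(v))$. A crowded point is within $O(\delta^+(v))$ of its center both before and after promotion, by Lemmas 3(b) and 4(c).

*Cost.* A crowded point has $\delta^+(v)\le16\rho(v)\le16e(v)$, so it costs $O(e(v)^p)$.

Promoting $a$ moves at most $M$ near or remote points, each by at most $r(a)$. More than $M$ crowded points $u$ were sent directly to $a$, and each has $r(a)=O(e(u))$. We charge the movement to them. By (2), the total cost is
$$O\Big(\sum_ve(v)^p\Big)=O(r_J^p\Psi).$$
For $J>0$, this is $O(\mathrm{OPT}\cdot\Psi/m)$ by Lemma 8(a). For $J=0$ there are no crowded points, and every inlier is within $64r_0<1$ of its center, so the cost is $0$.

There are at most $\Psi$ outliers, so Lemma 8(d) gives item 2. If $m\ge\min\{k,n/k\}$, then $\mu\le(1+\epsilon)m$, and Lemma 8(c) gives the bounds for every good run. If the original budget was $0$, a good run has an outlier with probability at most $2\nu^{-4}$, and we exclude these outcomes from the event.

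*Sensitivity.* Charge $n$ changes when $\ell\ne\ell'$. By Lemmas 4(d), 9 and 10, the sensitivity is
$$\tilde O\Big(\frac n\mu+Tq+\min\{t_2,\nu\}q_0\Big)=\tilde O\Big(\frac n\mu+\min\Big\{\frac nk,\frac nm\Big\}+\min\Big\{k,\frac nm\Big\}\Big)=\tilde O\Big(\frac n\mu\Big).$$
Replacing $\epsilon$ by $\epsilon/20$ completes the proof. ∎

## 5 Lower Bounds

Fix constants $\alpha,\beta\ge1$. An output on $X$ is *acceptable* if it has at most $k$ centers, at most $\beta m$ outliers, cost at most $\alpha\,\mathrm{OPT}$, and $d(v,\sigma(v))\le\alpha\,\delta_{\beta|X|/k}(v)$ for every inlier $v$. By Markov's inequality, the output in Theorem 11 is acceptable with probability at least $3/4$, for suitable $\alpha,\beta$.

Throughout this section, $c>0$ is a sufficiently small constant, $1/c\le k\le cn$, and $m\le cn$.

**Theorem 12.** Suppose an algorithm's output is acceptable with probability at least $3/4$ on every input. Then, in a metric with $\Delta=O(n^2)$, its sensitivity at some size in $[n,2n]$ is
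$$\Omega\Big(\frac n{m+\min\{k,n/k\}}\Big).$$

*Proof.* Two runs are both acceptable with probability at least $1/2$. So it suffices to find $X,X'$ whose acceptable outputs always differ on $\Omega(n)$ common points. The sensitivity is then $\Omega(n/|X\triangle X'|)$.

Let $G=4\alpha n$. We group points into *clumps*, and clumps into *regions*. Distinct points are at distance $1$ within a clump, $G$ between clumps of one region, and $G^2$ between regions. All our datasets have between $n$ and $2n$ points. Thus $\delta\ge1$ everywhere, and $\delta\ge G$ in any clump with fewer than $|X|/k$ points. The cost bound has two consequences for an acceptable output:

- If $\mathrm{OPT}\le2n$, each inlier is assigned within its clump.
- If $\mathrm{OPT}\le2nG^p$, each inlier is assigned within its region.

*The bound $\Omega(n/(m+k))$.* Let $X$ be one region, with $k-1$ small clumps of size $\lfloor n/(2k)\rfloor$ and one large clump holding the rest of the $n$ points. One center per clump shows that $\mathrm{OPT}\le n$.

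To form $X'$, add $k-1$ regions, each a single clump of $\lfloor2\beta m/(k-1)\rfloor+1$ points. This adds $O(m+k)$ points. Opening one center in the large clump and one in each new region is fair, so $\mathrm{OPT}'\le2nG^p$.

In an acceptable output on $X'$, a region without a center is discarded entirely. So fewer than $(k-1)/2$ new regions lack a center, and the old region has at most $k/2$ centers. At least $k/4$ small clumps, holding at least $n/16$ points, therefore contain no center. On $X$, all but $\beta m$ of those points were assigned within their clumps. Hence $\Omega(n)$ labels differ.

*The bound $\Omega(n/(m+n/k))$.* Let $g=\lfloor20\beta mk/n\rfloor+1$. The dataset $X$ has $n$ points in $k$ regions. Each of $g$ *special* regions consists of $\lfloor n/(4g)\rfloor$ singleton clumps and one *tight* clump of size $\lceil\beta n/k\rceil$. The other regions are single clumps that share the remaining points as equally as possible.

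The tight clumps hold $O(m+n/k)$ points in total, which is at most $n/4$. So every region has at least $n/(4k)$ points. Open one center per region, in the tight clump where there is one. This solution is fair, so $\mathrm{OPT}\le nG^p$.

In an acceptable output, at most $4\beta mk/n$ regions have no center. Hence at most that many regions have two or more. At most $mk/n$ tight clumps are discarded entirely, and fairness forces a center into every other tight clump. So more than $3g/4$ special regions have exactly one center, which lies in the tight clump.

Form $X'$ by replacing every tight clump with a new clump of the same size in the same region. Then $|X\triangle X'|=O(m+n/k)$. In more than $g/2$ special regions, the only center moves from the old clump to the new one. So at least $n/16-2\beta m$ singletons change label.

The larger of the two bounds is the claimed one. ∎

**Proposition 13.**

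(a) Suppose an algorithm discards nothing, assigns each point to its nearest center, and meets the fairness condition above with probability at least $3/4$. Then its sensitivity is $\Omega(k)$ at some size in $[n,2n]$, regardless of its cost.

(b) Suppose acceptability requires $d(v,\sigma(v))\le\alpha\,\delta(v)$, with no slack in the neighborhood size. If $k$ is even and divides $n$, then the bound in Theorem 12 becomes $\Omega(n)$.

*Proof.* (a) Let $X$ consist of $n$ points at mutual distance $2G$. Add a clump of $\lceil2\beta n/k\rceil$ points at distance $G$ from all of them. Fairness forces a center into this clump. Every old point that is not a center is then assigned into the clump. So $O(n/k)$ insertions change at least $n-k$ labels.

(b) Let one region consist of $k/2$ clumps of size exactly $n/k$. Divide the other $n/2$ points evenly among $k-1$ single-clump regions. Fairness forces each inlier of the first region to be assigned within its clump.

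Now add one point to another region. The clumps of the first region have fewer than $(n+1)/k$ points, so one center per region is fair and $\mathrm{OPT}'\le2nG^p$. An acceptable output then has at most $1+4\beta mk/n\le k/4$ centers in the first region. So at least $n/4-\beta m$ labels change. ∎

## 6 Conclusion

We have determined, up to logarithmic factors, how many individuals one record can reassign in individually fair clustering with outliers. Fairness by itself permits polylogarithmic sensitivity. Approximating the cost as well forces sensitivity $\Omega(k+n/k)$ when nothing is discarded. An outlier budget $m\ge\min\{k,n/k\}$ lowers this to $\tilde\Theta(n/m)$.

We have not optimized the constants or the logarithmic factors, and both are large. Two questions remain open: whether the dependence on $\Delta$ can be removed, and whether the guarantees for $m<\min\{k,n/k\}$ can hold with high probability.

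## Appendix A. Random pivots

*Proof of Lemma 1.* Call two distinct points *neighbors* if they are within distance $r$.

(a) While neighbors $u$ and $v$ are both unclaimed, they are equally likely to be scanned next. So $u$ claims $v$ with the same probability that $v$ claims $u$. Every point is claimed exactly once, and therefore every point claims exactly one point in expectation. Sum over $Q$.

(b) Let $s=|P|+1$, and scan $P\cup\{x\}$ while running both processes. After $i$ steps, let $K_i$ be the set of points unclaimed in both, and $D_i$ the set of points unclaimed in exactly one. Initially $K_0=P$ and $D_0=\{x\}$. Let $f_i$ be the number of neighboring pairs in $D_i\times K_i$.

Scanning a point of $K_i$ removes its neighbors from $D_i$ and adds nothing. Scanning a point of $D_i$ creates a pivot in exactly one process. That point leaves $D_i$, and only its neighbors in $K_i$ enter. Other scans have no effect. Hence
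$$\mathbb E\big[|D_{i+1}|-|D_i|\ \big|\ \text{history}\big]\le\frac{-f_i+(f_i-|D_i|)}{s-i}=-\frac{|D_i|}{s-i}.$$
Here $|D_i|/(s-i)$ is the probability that the step creates a pivot in only one process. Summing over $i$, the expected number of such pivots is at most $1$. Also $\mathbb E|D_i|\le1$ for all $i$.

A point that never enters a set $D_i$ has the same pivot in both processes. The expected number of entries is $\sum_i\mathbb Ef_i/(s-i)$, and the term $i=0$ is at most $1$.

For $i\ge1$ we use the degree reduction argument of Blelloch et al. (2012). Let $b_i=4(s/i)\ln s$. In either process, while a point is unclaimed and has more than $b_i$ unclaimed neighbors, each step claims it with probability at least $b_i/s$. So it is still in this state after $i$ steps with probability at most $s^{-4}$. Thus $\mathbb Ef_i\le b_i\,\mathbb E|D_i|+2s^{-2}=O(b_i)$, and
$$\sum_{i=1}^{s-1}\frac{\mathbb Ef_i}{s-i}=O\Big(\sum_{i=1}^{s-1}\frac{s\ln s}{i(s-i)}\Big)=O(\log^2s).\qquad∎$$

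## Appendix B. The tournament

*Proof of Lemma 6.* Balls of the same level $j$ are more than $r_j/3$ apart, so sites of one level do not interact.

(a) Take $k_0$ disjoint optimal chains. For each nonempty chain, put a token on the point of its lowest site. The token starts within $r_j/6$ of each site $(j,u)$ of its chain. We maintain two invariants after each level $j$:

- Each token has moved at most $\sum_{i\le j}2r_i/3\le r_{j+1}/6$.
- The total key of the set of occupied points is at least the weight of the covered sites processed so far.

When a covered site of level $j$ is processed, its token lies in its ball, by the first invariant. If the winner is unoccupied, move this token to it. The move has length at most $2r_j/3$ and does not decrease the total occupied key. The winner then gains the site's weight, so both invariants persist.

At the end, at most $k_0$ points are occupied. So the total key of $S$ is at least the covered weight. All of this key comes from sites that $S$ hits.

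(b) Suppose the changed site has level $i$, and let $D$ be the set of points whose keys differ between the two executions. After level $i$, we have $|D|\le1$.

Suppose $D$ has diameter at most $r_j$ after level $j\ge i$. Then it meets at most one ball of level $j+1$. Every other ball has the same winner in both executions. So at most two points join $D$, and its diameter is then at most $r_j+2r_{j+1}/3\le r_{j+1}$.

At the end, $|D|\le2L+1$. Changing one key changes at most two elements of the output.

(c) First add only the new sites that $S$ hits. Since $S$ holds the largest keys, the winner of each such site belongs to $S$. Raising that key leaves the output unchanged. Then add the other $b$ sites and apply (b). ∎

## Appendix C. The comparison solution

*Proof of Lemma 7.* Let $(S^*,Z^*)$ be optimal, with $S^*$ padded to exactly $k$ points. Let $A_J$ be the set of anchors of level below $J$. Call $a\in A_J$ *neglected* if $d(a,S^*)>r(a)/24$, and let $h$ be the number of neglected anchors.

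A core has at least $n/k$ points and radius at most $r(a)/(75\gamma)$. So each point $v$ in a neglected core satisfies
$$\gamma\delta(v)\le\frac{2r(a)}{75}<\frac{r(a)}{24}-\frac{r(a)}{75}<d(v,S^*).$$
Hence the union $K$ of the neglected cores lies in $Z^*$, and $|K|\ge hn/k$.

Assign every point of $X\setminus K$ to its nearest center in $S^*$. The *size* of a center is the number of points assigned to it. If $a\in A_J$ is not neglected, its core is assigned to centers within $r(a)/24+2r(a)/75<r(a)/12$ of $a$. *Reserve* a largest center within $r(a)/12$ of $a$. The zones are disjoint, so this leaves $k-|A_J|+h$ *free* centers.

For $y\ge n/k$, call a free center *big* if its size exceeds $y$, and let $b(y)$ be the number of big centers. Each anchor of $A_J$ accounts for at least $n/k$ points that are not assigned to big centers:

- If it is neglected, take its core.
- Otherwise, if a big center lies within $r(a)/12$, take the points of the reserved center, which is at least as large.
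- Otherwise, take all points assigned to centers within $r(a)/12$. These include the core.

These sets are disjoint, so $n\ge|A_J|\,n/k+y\,b(y)$. Thus
$$b(n/k)\le k-|A_J|,\qquad b(2n/k)\le(k-|A_J|)/2.$$
Also $k-|A_J|\ge\epsilon k/2\ge2\kappa$. So at least $h$ free centers have size at most $n/k$, and at least $h+\kappa$ have size at most $2n/k$.

Form $S^\circ$ by closing the $h+\kappa$ smallest free centers and opening the $h$ neglected anchors. Let $Z^\circ$ consist of $Z^*\setminus K$ and the points assigned to the closed centers. Then $|S^\circ|\le k_0$, and
$$|Z^\circ|\le m-|K|+hn/k+2\kappa n/k\le(1+\epsilon/2)m .$$
Every anchor of $A_J$ is now open or keeps its reserved center. The at most $m$ points of $K$ are within $\epsilon r_J/75$ of $S^\circ$. Every other point outside $Z^\circ$ lies outside $Z^*$ and keeps its nearest center. This gives the cost bound. ∎
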